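# A compact constant-factor reformulation for two-stage robust facility location with metric costs and divisible service

Claude

*Autonomous unpublished manuscript*

**Keywords:** *Two-stage Robustness, Extended Formulation, Location Problem*

## 1 Introduction

### 1.1 Problem statement

In a capacitated Facility Location Problem (FLP), a company chooses where to install capacity and then ships goods to its clients. If demands are revealed only after the first decision, the robust version contains one transportation problem for each of exponentially many scenarios. Lefebvre, Malaguti and Monaci [9] rewrote such a problem so that uncertainty appears only in the objective. The resulting model is still a min–max–min problem.

We ask whether the uncertainty can be removed altogether, with a model of polynomial size and a constant loss. We show that it can when transportation costs are metric, uncertainty is budgeted and clients may be partly served. Capacities are hard and are never altered. Building the model takes polynomially many calls to a single-level mixed-integer linear program (MILP).

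Formally, let $V_1$ be the set of sites and $V_2$ the set of clients. Site $i$ has opening cost $f_i$ and capacity $q_i$. Client $j$ has nominal demand $\bar d_j$ and deviation $\delta_j\le\bar d_j$, and each undelivered unit causes a lost revenue $p_j$. The unit transportation costs $t$ form a metric on $V_1\cup V_2$, where distinct points may be at distance zero. All data are non-negative integers.

### 1.2 Two-stage robust modeling

Given capacities $c\in\mathbb R_+^{V_1}$ and demands $d$, the wait-and-see cost $T(c,d)$ is the optimal value of

$$\min\ \sum_{i,j}t_{ij}s_{ij}+\sum_j p_jd_j(1-y_j)\tag{1}$$

$$\text{s.t.}\quad \sum_i s_{ij}=d_jy_j\ \ \forall j,\qquad \sum_j s_{ij}\le c_i\ \ \forall i,\qquad s\ge0,\quad y\in[0,1]^{V_2}.\tag{2}$$

As in [4, 9], at most $\Gamma$ demands move to $\bar d_j\pm\delta_j$, where $1\le\Gamma\le|V_2|$ is an integer. Since $T$ is non-decreasing in $d$, only increases matter. The *uncertainty set* is therefore $U=\{S\subseteq V_2:|S|\le\Gamma\}$. Let $\delta^S$ equal $\delta$ on $S$ and zero elsewhere, and let $qx=(q_ix_i)_i$. Our problem is

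$$\min_{x\in\{0,1\}^{V_1}}\ \langle f,x\rangle+Q(qx),\qquad Q(c)=\max_{S\in U}T(c,\bar d+\delta^S).\tag{3}$$

**Main result.** *There is an absolute constant $C$ with the following property. For every instance as above and every rational $\theta>0$, there is a linear system, of size polynomial in the encoding length of the instance and of $\theta$, whose projection $P_\theta$ on the variables $c$ satisfies*

$$Q(c)\le\theta\ \Longrightarrow\ c\in P_\theta\ \Longrightarrow\ Q(c)\le C\theta\qquad\text{for all }c\in\mathbb R_+^{V_1}.\tag{4}$$

One system thus works for all capacity vectors at once. Problem (3) reduces, within a factor $2C$, to polynomially many deterministic MILPs whose only integer variables are $x$. Statement (4) also covers the metric case of the robust location-transportation problem [2, 13], where all demand must be served.

The exact reformulations of [9, 12] (see also [10]) keep the adversary in the model. Scenario reduction [6] starts from an explicit list of cost scenarios. Compact models are usually obtained from affine policies [1, 3]. To our knowledge, the best guarantee for a compact model in general metrics is the $O(\log\Gamma/\log\log\Gamma)$ bound of El Housni, Goyal and Shmoys [5]. It holds for unit demands and capacity that can be bought without limit. Section 3 shows that affine policies cannot improve on it.

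Our result has three limits.

- Unlike the model of [5], ours is not shown to be constructible in polynomial time, and our unoptimized constant is $C=4\cdot10^8$.
- The ratio concerns the non-negative objective (3). The net-profit objective of [9] subtracts $\sum_jp_jd_j$ from (1).
- In [9], $y$ is binary. In that case we obtain a constant factor only if sites may be opened repeatedly, or by comparison with slightly smaller capacities.

We give an example below, prove (4) in Section 2 and draw its consequences in Section 3.

### 1.3 A small example

Take two towns at distance 60. Each has one site and 100 clients with $\bar d_j=\delta_j=1$ and $p_j=50$. Let $\Gamma=10$. For $c_1,c_2\ge100$,

$$Q(c)=50\max\{110-c_1,\ 110-c_2,\ 0\}.$$

Thus $Q(110,110)=0$ while $Q(110,109)=50$. A model satisfying (4) can therefore afford no rounding of capacities, demands or $\Gamma$.

There is nevertheless a short certificate. We serve the nominal demands once, regard the remaining capacity as a stock, and test this stock on one scenario per town. Our reformulation has this form. A general metric has no evident towns, so a linear program selects the test scenarios at each distance scale.

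## 2 Theoretical results

We first show that every good capacity vector leaves a stock that passes all tests of a certain kind. We then select polynomially many tests and prove that they suffice. Throughout, we fix $\theta>0$ and set

$$\lambda=36\,\theta/\Gamma.$$

We write $v(A)=\sum_{j\in A}v_j$, $v^+=\max(v,0)$ and $v^-=\max(-v,0)$.

**Potentials and stocks.** Attach to each client $j$ a new leaf $j'$ at distance $p_j$. Let $W$ be the resulting metric space of sites, clients and leaves. Define $b\in\mathbb R^W$ by $b_i=c_i$, $b_j=-\bar d_j$ and $b_{j'}=\bar d_j$. Shipping from $j'$ represents giving up nominal demand of $j$.

Let $\mathcal L$ be the set of non-negative 1-Lipschitz functions on $W$. For $g\in\mathcal L$ and $j\in V_2$, put $\bar g_j=\min(g_j,p_j)$. Then

$$T(c,\bar d+\delta^S)=\max_{g\in\mathcal L}\big\{\langle\bar d+\delta^S,\bar g\rangle-\langle c,g\rangle\big\}=\max_{g\in\mathcal L}\big\{\langle\delta^S,\bar g\rangle-\langle b,g\rangle\big\}.\tag{5}$$

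The first equality is LP duality, with site multipliers $B_i$ extended by $g_w=\min_i(B_i+t_{iw})$. The second holds because $g_j-g_{j'}\le\bar g_j$, with equality for $g_{j'}=(g_j-p_j)^+$.

A *stock* consists of quantities $z\in\mathbb R_+^W$ and cancelled deviations $e\in\mathbb R_+^{V_2}$ such that, for some flow $\varphi\ge0$,

$$z_w=b_w+\sum_{v\in W}(\varphi_{vw}-\varphi_{wv})\quad\forall w\in W,\qquad \sum_{v,w}t_{vw}\varphi_{vw}+\langle p,e\rangle\le\theta.\tag{6}$$

Every stock satisfies

$$|\langle z-b,g\rangle|\le\theta\qquad\forall g\in\mathcal L.\tag{7}$$

Our first lemma divides the budget $\theta$ into equal allowances. Thresholds of order $\theta/\Gamma$ are familiar from robust covering [8], and the marginal vectors in the proof are those of Shapley [11].

**Lemma 1.** *If $Q(c)\le\theta$, there is a stock such that*

$$\sum_{j\in S}(\delta_j-e_j)\bar g_j\le\langle z,g\rangle+\frac\lambda6|S|\qquad\forall S\in U,\ g\in\mathcal L.\tag{8}$$

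*Proof.* Fix a set $A$ of $\Gamma$ clients and an optimal solution for scenario $A$, with undelivered amounts $\ell_j$. Let $\varphi$ consist of its shipments and of $\min(\ell_j,\bar d_j)$ units from $j'$ to $j$. Put $e_j=(\ell_j-\bar d_j)^+$. This gives a stock with $e\le\delta^A$ and $z_j=\delta_j-e_j$ on $A$. Define

$$h(S)=\max_{g\in\mathcal L}\Big\{\sum_{j\in S}(\delta_j-e_j)\bar g_j-\langle z,g\rangle\Big\}.$$

The function $h$ is non-decreasing and vanishes on subsets of $A$. By (5) and (7), $h\le2\theta$ on $U$. It is also supermodular: given maximizers $g,g'$ for $S,S'$, use $\max(g,g')$ for $S\cup S'$ and $\min(g,g')$ for $S\cap S'$.

Let $\mu=4\theta/\Gamma$, and let $O$ maximize $h(S)-\mu|S|$ over $U$. Every $S\in U$ with $h(S)\ge\mu|S|$, including $O$, has at most $\Gamma/2$ elements. For such an $S$ we have $S\cup O\in U$, so supermodularity gives

$$h(S)-\mu|S|\le h(S\cap O)-\mu|S\cap O|.$$

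Order $O$ starting with $O\cap A$. Let $\kappa_j$ be the increase of $h$ when $j$ is added in this order, and set $\kappa_j=0$ outside $O$. Then $\kappa\ge0$, $\kappa(A)=0$ and $\kappa(V_2)\le2\theta$. Supermodularity gives $h(S\cap O)\le\kappa(S)$. Hence

$$\sum_{j\in S}(\delta_j-e_j)\bar g_j\le\langle z,g\rangle+\mu|S|+\kappa(S)\qquad\forall S\in U,\ g\in\mathcal L.\tag{9}$$

We have built one triple $(z,e,\kappa)$ for each $A$. Conditions (6) and (9) are preserved by convex combinations. Given a probability vector $\pi$ on $V_2$, let $A$ index its $\Gamma$ largest entries. The other entries are at most $1/\Gamma$, so $\langle\pi,\kappa\rangle\le2\theta/\Gamma$. By the minimax theorem, some convex combination has $\kappa_j\le2\theta/\Gamma$ for all $j$. Since $\mu+2\theta/\Gamma=\lambda/6$, it satisfies (8). □

**Tests.** A *scale* is a number $r=2^k$ with $k\in\mathbb Z$. For each scale, define

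$$D_r=\{j\in V_2:p_j\ge r\},\qquad U_r=\{S\in U:S\subseteq D_r\},\qquad \mathcal L_r=\{g\in\mathcal L:g\le r\}.$$

Let $z^r$ be $z$ with $e_j$ added at each $j\in D_r$. For $S\in U_r$, the *test* $(r,S)$ is the following system in its own variables $s,\ell\ge0$:

$$\begin{aligned}
&\sum_{w\in W}s_{wj}+\ell_j=\delta_j,\qquad \sum_{w\in W}t_{wj}s_{wj}+r\ell_j\le\lambda&&\forall j\in S,\\
&\sum_{j\in S}s_{wj}\le z^r_w&&\forall w\in W.
\end{aligned}\tag{10}$$

**Theorem 1.** *If $Q(c)\le\theta$, there is a stock for which every test is feasible.*

*Proof.* Take the stock of Lemma 1 and fix a test $(r,S)$. Since $\bar g=g$ on $D_r$ for $g\in\mathcal L_r$, we have

$$\sum_{j\in J}(\delta_jg_j-\lambda/6)\le\langle z^r,g\rangle\qquad\forall J\subseteq S,\ g\in\mathcal L_r.\tag{11}$$

By Farkas' lemma, it suffices to prove $\sum_{j\in S}(\delta_j\alpha_j-\lambda\sigma_j)\le\langle z^r,B\rangle$ whenever

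$$B\ge0,\qquad\sigma\ge0,\qquad\alpha_j\le B_w+\sigma_jt_{wj},\qquad\alpha_j\le\sigma_jr.$$

We may discard clients with $\alpha_j\le0$, so all remaining $\sigma_j$ are positive. Let

$$B^k_w=\max\{(\alpha_j-\sigma_jt_{wj})^+:\sigma_j\le2^k\},$$

where an empty maximum is zero. Then $B^{k-1}\le B^k\le B$. Moreover, $B^k$ is $2^k$-Lipschitz and at most $2^kr$. Thus $B^k-B^{k-1}$ is $\frac32 2^k$ times an element of $\mathcal L_r$.

Apply (11) to this element with $J=\{j:\sigma_j>2^{k-1}\}$, multiply by $\frac32 2^k$, and sum over $k$. The right-hand sides total at most $\langle z^r,B\rangle$. Client $j$ takes part exactly when $k\le k_j=\lceil\log_2\sigma_j\rceil$. Its total contribution is

$$\delta_jB^{k_j}_j-3\cdot2^{k_j}\lambda/6\ \ge\ \delta_j\alpha_j-\lambda\sigma_j.\qquad\square$$

**The reformulation.** At each scale $r$, consider the linear program

$$\min_{\zeta\in\mathbb R_+^W}\Big\{\zeta(W):\ \langle\zeta,g\rangle\ge\sum_{j\in S}(\delta_jg_j-6\lambda)\quad\forall S\in U_r,\ g\in\mathcal L_r\Big\}.\tag{12}$$

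It does not involve $c$. It is feasible, since we may place $\delta_j$ at each client. It is a finite program, since $g$ may be restricted to the vertices of $\mathcal L_r$.

Fix an optimal solution $\zeta^r$ and a basic optimal dual solution. The latter puts positive weights $\omega_\nu$ on at most $|W|$ constraints $(S_\nu,a^\nu)$. These constraints are tight at $\zeta^r$, and

$$\sum_\nu\omega_\nu a^\nu_w\le1\quad\forall w\in W,\qquad\text{with equality if }\zeta^r_w>0.\tag{13}$$

If $r\max_j\delta_j\le6\lambda$ or $r>\max_jp_j$, then $\zeta^r=0$ and we select no constraint.

We define $P_\theta$ as the set of $c\ge0$ for which (6) and the selected tests $(r,S_\nu)$ are jointly feasible. There are polynomially many remaining scales and at most $|W|$ tests per scale, so this system has polynomial size. Theorem 1 gives the first implication in (4).

**Remark 1.** *Separation for (12) is a single-level MILP. It maximizes $\sum_{j\in D_r}(\delta_jv_j-6\lambda\xi_j)-\langle\zeta,g\rangle$ subject to $g\in\mathcal L_r$, $v_j\le g_j$, $v_j\le r\xi_j$ and $\sum_j\xi_j\le\Gamma$, with $\xi$ binary. The ellipsoid method [7] therefore finds the sets $S_\nu$ with polynomially many calls to this MILP.*

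**Why the selected tests suffice.** From now on, fix $c\in P_\theta$ and a stock passing the selected tests. We begin with three observations at a fixed scale $r$.

First, tightness implies that $S_\nu$ maximizes $\sum_{j\in S}(\delta_ja_j^\nu-6\lambda)$ over $U_r$. Hence there is a threshold $\tau_\nu\ge6\lambda$ such that

$$\delta_ja^\nu_j\ge\tau_\nu\ \text{ on }S_\nu,\qquad\delta_ja^\nu_j\le\tau_\nu\ \text{ on }D_r\setminus S_\nu.\tag{14}$$

Second, let $F:W\to\mathbb R_+$ and $J\subseteq S_\nu$. Suppose that each $j\in J$ has a number $\sigma_j$ with $F_j\le\sigma_jr$ and $F_w\ge F_j-\sigma_jt_{wj}$ for all $w$. Then (10) gives

$$\langle z^r,F\rangle\ge\sum_{j\in J}\sum_ws_{wj}F_w\ge\sum_{j\in J}(\delta_jF_j-\lambda\sigma_j).\tag{15}$$

Third, to find $\sigma_j$ when $F$ is a product, we use

$$(X-X')^+(Y-Y')^+\ge XY-X'Y-XY'\qquad\text{for }X,X',Y,Y'\ge0.\tag{16}$$

Define the *weight* of client $j$ at scale $r$ by

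$$\beta^r_j=\sum_{\nu:\,j\in S_\nu}\omega_\nu a^\nu_j.$$

The next lemma says that our stock is almost as good as $\zeta^r$. The error comes only from clients on which $G$ is close to zero.

**Lemma 2.** *For every 1-Lipschitz function $G:W\to\mathbb R$,*

$$\langle\zeta^r,G^+\rangle\le\langle z^r,G^+\rangle+13\lambda\,\beta^r(\{-r<G<3r\}).$$

*Proof.* Fix $\nu$ and write $a=a^\nu$. Define the linear form $I(F)=\langle\zeta^r,F\rangle-\sum_{j\in S_\nu}\delta_jF_j$. Feasibility and tightness in (12) give

$$I(g)\ge-6\lambda\,|S_\nu\cap\{g>0\}|\quad\forall g\in\mathcal L_r,\qquad I(a)=-6\lambda|S_\nu|.\tag{17}$$

For $\eta\ge0$, the function $a^{(\eta)}=\min(a,(\eta-G)^+)$ lies in $\mathcal L_r$ and vanishes where $G\ge\eta$. Therefore

$$I(a-a^{(\eta)})\le-6\lambda\,|S_\nu\cap\{G\ge\eta\}|.$$

Put $m=(a-G^-)^+$. Direct integration gives, pointwise,

$$\int_0^\infty(a-a^{(\eta)})\,d\eta=aG^++\frac{m^2}2,\qquad\frac{m^2}2=\int_0^\infty(m-\eta)^+\,d\eta.$$

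The function $m$ is 2-Lipschitz and at most $r$, so $(m-\eta)^+/2\in\mathcal L_r$. By (17), $I(m^2/2)\ge-12\lambda\,m(S_\nu)$. Consequently,

$$I(aG^+)\le\sum_{j\in S_\nu}(12\lambda m_j-6\lambda G_j^+).$$

By (16), we may apply (15) with $F=aG^+$, $J=S_\nu\cap\{G>0\}$ and $\sigma_j=a_j+G_j$. Subtracting the result, we obtain

$$\langle\zeta^r-z^r,aG^+\rangle\le\sum_{j\in S_\nu:\,G_j>0}\lambda(13a_j-5G_j)+\sum_{j\in S_\nu:\,G_j\le0}12\lambda m_j.$$

Every term is at most $13\lambda a_j$. Since $a_j\le r$, it is non-positive unless $-r<G_j<3r$. Multiply by $\omega_\nu$, sum over $\nu$ and use (13). □

The weight in Lemma 2 may be much larger than $\Gamma$. We now show that a large weight forces spare capacity that a single scenario cannot use. This spare capacity is detected by the *squares* of the dual potentials. Let

$$u^r=\sum_\nu\frac{\omega_\nu}{\tau_\nu}(a^\nu)^2.$$

We have $|(a^\nu_v)^2-(a^\nu_w)^2|\le t_{vw}(a^\nu_v+a^\nu_w)$. Together with (13) and $\tau_\nu\ge6\lambda$, this gives

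$$0\le u^r\le\frac r{6\lambda},\qquad|u^r_v-u^r_w|\le\frac{t_{vw}}{3\lambda}.\tag{18}$$

**Lemma 3.** *Let $\chi:W\to[0,1]$ be $(1/r)$-Lipschitz and let $S\subseteq D_r$. Then*

$$\tfrac12\,\beta^r(\{\chi=1\})\le\langle z^r-\delta^S,u^r\chi\rangle+|S|.$$

*Proof.* Fix $\nu$ and write $a=a^\nu$, $\tau=\tau_\nu$ and $F=a^2\chi/\tau$. We have $a_w^2\ge a_j^2-2a_jt_{wj}$ and $\chi_w\ge\chi_j-t_{wj}/r$. By (16), inequality (15) applies with $\sigma_j=3a_j/\tau$, and $\lambda\sigma_j\le a_j/2$. Taking $J=S_\nu\cap(S\cup\{\chi=1\})$ gives

$$\langle z^r-\delta^S,F\rangle\ge\sum_{j\in J\setminus S}\delta_jF_j-\sum_{j\in S\setminus S_\nu}\delta_jF_j-\tfrac12a(J).$$

By (14), $\delta_jF_j\ge a_j$ in the first sum and $\delta_jF_j\le a_j$ in the second. The right-hand side is thus at least

$$a(J\setminus S)-a(S\setminus S_\nu)-\tfrac12a(J)=\tfrac12a(J)-a(S).$$

Multiply by $\omega_\nu$, sum over $\nu$ and use (13). □

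It remains to combine the scales. We cut an optimal potential into dyadic bands with a random shift, a standard device. The shift makes the error of Lemma 2 small enough for Lemma 3 to absorb it.

**Theorem 2.** *If $c\in P_\theta$, then $Q(c)\le C\theta$ with $C=4\cdot10^8$.*

*Proof.* Fix $S_0\in U$ and put $\Delta=T(c,\bar d+\delta^{S_0})$. Let $g$ attain the last maximum in (5). It then attains the first maximum as well.

*Step 1: removing lost clients.* Let $R=\{j\in S_0:g_j>p_j\}$ and $S=S_0\setminus R$. By complementary slackness, an optimal shipment $s_{ij}>0$ implies $\bar g_j=g_i+t_{ij}\ge g_j$. Clients of $R$ therefore receive nothing. Since $\delta\le\bar d$, this gives $\sum_{j\in R}p_j\delta_j\le\Delta/2$.

Define $\Psi(F)=\langle\delta^S-z,F\rangle$. By (5) and (7),

$$\Psi(g)\ge\Delta/2-\theta,\qquad\Psi(F)\le\Delta+\theta\quad\text{for all }F\in\mathcal L\text{ with }F\le g.\tag{19}$$

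*Step 2: bounding the total weight.* Let $K=2^{15}$. For each scale $r$, let $\chi^r$ equal 1 where $Kr/4\le g\le5Kr$, and 0 where $g\le Kr/8$ or $g\ge8Kr$. In between, interpolate linearly in $g$. Then $\chi^r$ is $(1/r)$-Lipschitz, and at most six of these functions are non-zero at any point.

Put $S^r=S\cap\{\chi^r>0\}$. On $S^r$ we have $p_j\ge g_j>r$, so $S^r\in U_r$. Also, $\sum_r|S^r|\le6\Gamma$. Define

$$M=\sum_r\beta^r(\{\chi^r=1\}),\qquad E=\frac\lambda6\sum_ru^r\chi^r.$$

By (18), each $u^r\chi^r$ is $\frac1{2\lambda}$-Lipschitz and at most $g/(6\lambda)$. At most twelve terms affect any pair of points. Hence $E\in\mathcal L$ and $E\le g$. Applying (19) to $F=(g-E)/2$ gives

$$-\Psi(E)=\Psi(g-E)-\Psi(g)\le\tfrac32\Delta+3\theta.$$

The scales $r\le p_j$ sum to at most $2p_j$, so

$$\sum_r r\,e(D_r)\le2\langle p,e\rangle\le2\theta.\tag{20}$$

Apply Lemma 3 to $(\chi^r,S^r)$ and sum over $r$. Using (18) and (20) to replace $z^r$ by $z$, we get

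$$\frac M2\le-\frac6\lambda\Psi(E)+\frac\theta{3\lambda}+6\Gamma.$$

Since $\lambda\Gamma=36\theta$, it follows that

$$\lambda M\le18\Delta+469\theta.\tag{21}$$

*Step 3: cutting the potential.* Draw $\rho$ uniformly from $[1,2]$, and define the 1-Lipschitz functions

$$G_r=\min\big(g-\rho Kr/2,\ \rho Kr-g/2\big).$$

At a point where $\rho Kr\le g\le2\rho Kr$, only $G_r=\rho Kr-g/2$ and $G_{2r}=g-\rho Kr$ can be positive. Where $g=0$, none is positive. Thus $\sum_rG_r^+=g/2$. Moreover, $G_r\le Kr$, and $G_r>-r$ implies $\chi^r=1$.

Slice $G_r^+$ into $K$ layers of height $r$, each of which belongs to $\mathcal L_r$. The constraints of (12) for $S^r$, followed by Lemma 2, give

$$\begin{aligned}\langle\delta^S,G_r^+\rangle&\le\langle\zeta^r,G_r^+\rangle+6\lambda K|S^r|\\&\le\langle z^r,G_r^+\rangle+6\lambda K|S^r|+13\lambda\,\beta^r(\{-r<G_r<3r\}).\end{aligned}$$

At a fixed client, the two expressions defining $G_r$ are affine in $\rho$, with slopes $-Kr/2$ and $Kr$. The probability that $-r<G_r<3r$ is therefore at most $8/K+4/K=12/K$. It is zero unless $\chi^r=1$. Summing over $r$, using (20) and taking expectations, we find

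$$\tfrac12\Psi(g)\le2K\theta+36K\lambda\Gamma+\frac{156}K\lambda M=1298K\theta+\frac{156}K\lambda M.$$

By (19) and (21),

$$\frac\Delta4-\frac\theta2\le1298K\theta+\frac{2808\Delta+73164\theta}K.$$

Since $2808/K<1/8$, we conclude that $\Delta\le8(1298K+3)\theta<4\cdot10^8\,\theta$. □

Theorems 1 and 2 establish (4).

**Remark 2.** *If all demand must be served, take $p_j>\max_{i}t_{ij}$ and require the total capacity to cover the largest total demand. No optimal solution then loses a sale, so $Q$ is the worst-case transportation cost. The assumption $\delta\le\bar d$, used only in Step 1, can be dropped in this case.*

## 3 Consequences for location models

**Hard capacities.** Let $X$ be $\{0,1\}^{V_1}$, or $\mathbb Z_+^{V_1}$ if sites may be opened repeatedly. Let $\theta$ range over $1/(2C)$ and over $1,2,4,\dots$, up to the first power of two exceeding $\langle p,\bar d+\delta\rangle$. For each value, solve the deterministic MILP

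$$\min\{\langle f,x\rangle:\ x\in X,\ qx\in P_\theta\}.\tag{22}$$

Let $\hat x$ be the solution with the smallest score $\langle f,x\rangle+\lfloor C\theta\rfloor$.

**Corollary 1.** *For every $x\in X$, we have $\langle f,\hat x\rangle+Q(q\hat x)\le\langle f,x\rangle+2C\,Q(qx)$.*

*Proof.* Transportation problems with integer data have integer values, so $Q(qx)$ is an integer. By (4), each score is then an upper bound on the true cost. If $Q(qx)=0$, then $x$ is feasible in (22) for $\theta=1/(2C)$. Otherwise it is feasible for some $\theta\le2Q(qx)$ in our range. In both cases the corresponding score is at most the claimed bound. □

**All-or-nothing service.** Let $Q^{01}$ be defined like $Q$, but with binary $y$ as in [9]. Clearly $Q\le Q^{01}$.

**Corollary 2.** *For $0<\varepsilon\le1/2$,*

$$Q^{01}((1-\varepsilon)c)\le\theta\ \Longrightarrow\ (1-\varepsilon)c\in P_\theta\ \Longrightarrow\ Q^{01}(c)\le C\theta/\varepsilon.$$

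*If $X=\mathbb Z_+^{V_1}$, then $2\hat x$ is within a factor $4C$ of the all-or-nothing optimum.*

*Proof.* Take a solution of (1)–(2) for capacities $(1-\varepsilon)c$. Serve fully each client with $y_j\ge1-\varepsilon$ by scaling its shipments, and reject the others. The result respects $c$ and costs at most $1/\varepsilon$ times as much. Thus $Q^{01}(c)\le Q((1-\varepsilon)c)/\varepsilon$. The first claim follows from (4), and the second from Corollary 1 with $\varepsilon=1/2$. □

**Comparison with affine policies.** An expander argument shows that affine shipments cannot give a constant factor. We use the setting of Remark 2, with $\bar d=0$, unit deviations and capacity bought at unit price.

**Proposition 1.** *On some metric instances of this kind, every affine policy costs $\Omega(\log\Gamma/\log\log\Gamma)$ times the optimum.*

*Proof.* Take a 3-regular expander on $N$ vertices with its path metric, where $N$ is large. Put one site and $k=\lfloor\frac12\log_3N\rfloor$ clients at each vertex, and let $\Gamma=N/2$.

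Any $n\le\Gamma$ clients occupy at least $n/k$ vertices. By expansion, at least $n$ sites lie within distance $O(\log k)$ of them. By Hall's theorem, one unit of capacity per site gives total cost $O(N\log k)$.

Now let $s_{ij}(S)=s^0_{ij}+\sum_{l\in S}s^l_{ij}$ be a feasible affine policy, where we even allow over-delivery. Put $\alpha_{ij}=(s^j_{ij})^+$. Non-negativity in scenarios $S$ and $S\setminus\{j\}$ gives $s_{ij}(S)\ge\alpha_{ij}$ for $j\in S$. We use three kinds of scenario:

- The empty scenario gives $\sum_{i,j}s^0_{ij}\le c(V_1)$.
- Scenario $\{j\}$ gives $\sum_i(s^0_{ij}+\alpha_{ij})\ge1$.
- At most $3k\sqrt N\le\Gamma$ clients lie within distance $k$ of site $i$, so $\sum_{j:\,t_{ij}\le k}\alpha_{ij}\le c_i$.

Hence $\sum_{t_{ij}>k}\alpha_{ij}\ge kN-2c(V_1)$. Either $c(V_1)>kN/4$, or some $\Gamma$ clients contribute at least $\Gamma/2$ to this sum, and their scenario costs at least $k\Gamma/2$. In both cases the policy costs $\Omega(kN)$. □

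## 4 Conclusion

We considered two-stage robust facility location with metric costs, budgeted demand uncertainty and divisible service. We showed that a polynomial-size linear system describes the worst-case wait-and-see cost within a constant factor, for all capacity vectors simultaneously and without altering capacities. The system positions a stock once and checks it on scenarios selected by LP duality. Affine policies cannot provide such a guarantee.

The result is structural: its constant is large, its construction calls an MILP oracle, and we report no experiments. It remains open whether the same statement holds for all-or-nothing service with hard capacities and no margin $\varepsilon$.
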